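\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\N{\mathbb N}
\newcommand\Z{\mathbb Z}
\newcommand\Q{\mathbb Q}
\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\A{\mathcal A}
\newcommand\X{\mathcal X}
\newcommand\g{\mathfrak g}
\newcommand\CH{\mathsf{CH}}
\newcommand\FCH{\mathsf{FCH}}
\newcommand\PS{\mathsf{PSPACE}}
\newcommand\FPS{\mathsf{FPSPACE}}
\newcommand\TC{\mathsf{TC}^0}
\newcommand\NC{\mathsf{NC}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ReLU}{ReLU}
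\DeclareMathOperator{\tr}{tr}
\newcommand\myparagraph[1]{\medskip\noindent\textbf{#1.}\ }

\title{Computation by Quadratures and Beyond\\
{\large Cascades of Polynomial ODEs, from the Counting Hierarchy to Polynomial Space}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What can a polynomial ordinary differential equation compute if its equations can be solved one after another? We study \emph{cascades}. These are systems with rational coefficients, started exactly at a raw integer input, whose variables split into blocks. Each block is scalar or is linear in its own variables, and it is driven only by earlier blocks. Integrators and planar oscillators are always allowed.

In unit time, with no bound imposed on the trajectory, integrators and oscillators compute exactly Skolem's lower elementary functions, and linear blocks compute exactly the Kalm\'ar elementary functions. When time and amplitude are exponential in a polynomial of the input length, we prove two dichotomies. Scalar blocks of degree at most one in their own variable give the functions of the counting hierarchy, and every higher degree gives polynomial space. Linear blocks with matrices in a fixed rational Lie algebra give the counting hierarchy if the algebra is solvable, and polynomial space if it is not. With primitive recursive time, integrators and oscillators already give all primitive recursive functions.

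The simulations round by means of Fresnel integrals and need no contraction. The upper bound for nonlinear blocks is a parallel algorithm for bounded scalar flows over long times, based on the fact that such flows preserve order.
\end{abstract}

\section{Introduction}

In recursion theory, the power of a definition can often be read from its shape. Bounded sums give Skolem's lower elementary functions, bounded products lead to Kalm\'ar's elementary functions, and general bounded loops lead to the primitive recursive functions. For polynomial ordinary differential equations (ODEs), the known characterizations are of another kind. They allow an arbitrary vector field and measure its trajectory, through its length \cite{BGP17} or through its amplitude and precision \cite{BGGP23,BB24}.

Bournez \cite{Bou26a} recently characterized the primitive recursive functions by polynomial ODEs started at the \emph{raw input} $(x,0,\dots,0)$. The observation time and the amplitude are there required to be primitive recursive themselves. The construction is a feedback loop in which contracting registers correct errors. That paper proposes to reach subrecursive and complexity classes by restricting such parameters as time and polynomial degree. This raises two questions. Can a classical class be obtained from the form of the equation, with no bound borrowed from the class? And which features of the equation separate one class from the next?

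\myparagraph{Equations solved one block at a time}
We answer both questions for systems with no feedback between blocks. In a \emph{cascade}, each block has one of the forms
\[
y'=a_0+a_1y+\dots+a_ky^k\quad(y\in\R),
\qquad\qquad
y'=Ay+b\quad(y\in\R^m),
\]
where the coefficients are polynomials in the input and in the earlier blocks. The simplest blocks are the \emph{integrator} $y'=a_0$ and the \emph{oscillator}, in which $A$ is a skew-symmetric $2\times2$ matrix. We always allow these two.

The classical theory of integration draws a line through this family. Scalar equations of degree one can be integrated by quadratures, and so can linear systems whose matrices lie in a solvable Lie algebra. The general Riccati equation ($k=2$) cannot. We show that the same line marks the passage from the counting hierarchy $\CH$ to $\PS$.

\myparagraph{Main results}
A system computes $f(x)$ when one of its coordinates stays within $\frac14$ of $f(x)$ from some time on. ``Exponential'' means $2^{\mathrm{poly}(n)}$ for an input of $n$ bits.

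\begin{theorem}[Main theorem, informal\footnote{The formal statements are Theorems~\ref{thm:unit}, \ref{thm:exp} and~\ref{thm:sub}.}]
For cascades with rational coefficients and exact raw inputs:
\begin{enumerate}
\item In unit time, integrators and oscillators compute exactly the lower elementary functions, and arbitrary linear blocks compute exactly the elementary functions.
\item With exponential time and amplitude, scalar blocks of degree at most $k$ give exactly $\FCH$ if $k\le1$, and exactly $\FPS$ if $k\ge2$.
\item With the same resources, linear blocks with matrices in a fixed rational Lie algebra $\g$ give exactly $\FCH$ if $\g$ is solvable, and exactly $\FPS$ otherwise.
\item Integrators and oscillators with primitive recursive time compute exactly the primitive recursive functions. The same holds for each Grzegorczyk class $\mathcal E^n$, $n\ge3$.
\end{enumerate}
\end{theorem}

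\myparagraph{What the classification shows}
Item~1 involves no growth condition. It depends on the raw input: since $x$ may multiply the vector field, the input supplies the speed of the computation. Unit time is therefore a normalization and carries no claim of physical efficiency.

By Item~3, rotations of the plane give the counting hierarchy, while rotations of three-dimensional space give polynomial space. Two open problems thereby become questions about ODEs with exponential resources (Corollary~\ref{cor:collapse}). We have $\CH=\PS$ exactly when Riccati blocks can be traded for oscillators. The counting hierarchy collapses exactly when a bounded number of integrators and oscillators suffices for all its sets.

Item~4 shows that the contracting mechanisms of \cite{Bou26a} can be removed from its ODE characterization. A cascade of integrators and oscillators preserves volume, and each of its blocks moves by isometries once the earlier blocks are given. We do use exact coefficients and exact initial values, and we claim no tolerance to noise.

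\myparagraph{Related work}
Campagnolo, Moore and Costa \cite{CMC02} characterized the elementary functions by linear integration; see also \cite{Cam04,BH05}. The link between linearity and elementary growth is theirs. Their function algebra contains $\pi$ and a non-analytic cutoff, and it allows nested integration with parameters. Here there is one rational polynomial field and one time variable. Laczkovich and Ruzsa \cite{LR00} approximate arbitrary continuous functions by expressions built from elementary functions and integrals, using arbitrary real constants.

Simulations of machines by polynomial ODEs with feedback go back to \cite{GCB08}. A sequel \cite{Bou26b} to \cite{Bou26a} obtains $\mathsf P$ and $\PS$ from unrestricted fields with a supplied scale parameter. Counting and alternating classes are studied through \emph{discrete} ODE schemes in \cite{AS26}. In computable analysis, integration is as hard as $\#\mathsf P$ \cite{Fri84}, Lipschitz ODEs can be $\PS$-complete \cite{Kaw10}, and $C^k$ ODEs can be $\CH$-hard \cite{KORZ14}. In those results the right-hand side is a polynomial-time function constructed to carry the computation. We know of no earlier characterization of $\CH$, or of Skolem's class, by continuous-time polynomial systems.

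The use of commutators to evaluate formulas is due to Barrington \cite{Bar89}, and its scaling to $\PS$ to Cai and Furst \cite{CF91}. Item~3 is a continuous relative of the solvability dichotomy of Barrington and Th\'erien \cite{BT88}. A similar contrast is known for state-space sequence models \cite{MPS24}.

\section{Formal framework and main theorems}

\myparagraph{Notation}
We write $\|\cdot\|$ for the sup norm and its induced matrix norm, and $\ell(x)$ for the binary length of $\|x\|$. An \emph{exponential bound} is a function $2^{q(\ell(x))}$, where $q$ is a polynomial with coefficients in $\N$. We put $\ReLU(u)=\max(u,0)$.

\subsection{The continuous model: cascades}

\begin{definition}[Computation from a raw input]
Consider $Y'=F(x,Y)$, $Y(0)=0$, where $F$ is a polynomial map with rational coefficients and $x\in\N^d$. The system \emph{computes} $f:\N^d\to\N$ with \emph{settling time} $\tau:\N^d\to\N$ if, for every $x$, the solution exists on $[0,\infty)$ and a designated coordinate $y$ satisfies
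\[
|y(t)-f(x)|\le\tfrac14\qquad\text{for all }t\ge\tau(x).
\]
It has \emph{safety bound} $B$ if $\|Y(t)\|\le B(x)$ on $[0,\tau(x)]$.
\end{definition}

Adjoining the equations $x'=0$ gives the initial state $(x,0,\dots,0)$ of \cite{Bou26a}. Throughout, $\g$ denotes a Lie algebra of real square matrices that is spanned by rational matrices. We call $\g$ \emph{neutral} if all eigenvalues of all its elements have real part zero.

\begin{definition}[Cascade]
A system is a \emph{cascade} if $Y$ splits into consecutive blocks, each of one of the following kinds. Here $U$ consists of $x$ and the earlier blocks.
\begin{itemize}
\item A \emph{scalar block of degree at most $k$} is an equation $y'=\sum_{i\le k}a_i(U)y^i$ with $y\in\R$.
\item A \emph{linear block} is a system $y'=A(U)y+b(U)$. It is a \emph{$\g$-block} if $A$ takes its values in $\g$.
\end{itemize}
An \emph{integrator} is a scalar block of degree $0$, and an \emph{oscillator} is an $\mathfrak{so}(2)$-block. An \emph{oscillator cascade} has only integrators and oscillators. A \emph{$\g$-cascade} may also have $\g$-blocks, and a \emph{degree-$k$ cascade} may also have scalar blocks of degree at most $k$. A cascade is \emph{linear} if all its blocks are linear. It is \emph{solvable} if each block is a $\g$-block for some solvable $\g$.
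\end{definition}

The degree of a block in the earlier variables is never restricted.

\subsection{The discrete classes}

The \emph{lower elementary} functions \cite{Sko62} are generated from constants, projections, addition, multiplication and truncated subtraction by composition and bounded summation. The \emph{elementary} functions, which form the class $\mathcal E^3$, are those computable in time bounded by a tower of exponentials of fixed height.

The counting hierarchy $\CH$ is the union of the classes $\mathsf C_0\mathsf P=\mathsf P$ and $\mathsf C_{k+1}\mathsf P=\mathsf{PP}^{\mathsf C_k\mathsf P}$. The classes $\FCH$ and $\FPS$ consist of the functions of polynomial output length whose bit graph is in $\CH$ and in $\PS$, respectively. The circuit class $\TC$ is taken \textsc{dlogtime}-uniform, and $\NC$ is taken logspace-uniform. We record some standard translations.

\begin{lemma}[Padding]\label{lem:pad}
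\begin{enumerate}[(a)]
\item A polynomially bounded function $\N^d\to\N$ computed in $\TC$ from unary arguments is lower elementary. Every lower elementary function is in $\FCH$.
\item Let $f\in\FCH$. For every sufficiently large exponential bound $E$, the function $f^*(x,m)$, equal to $f(x)$ if $m\ge E(x)$ and to $0$ otherwise, is lower elementary.
\item If a Turing machine computes $f$ in time $T(x)>\ell(x)$, there are a lower elementary $g$ and a constant $c$ with $g(x,m)=f(x)$ for all $m\ge2^{cT(x)^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Bounded quantifiers and bounded majority quantifiers are expressed by bounded sums. The bit predicate and the graph of exponentiation have bounded arithmetical definitions \cite[Ch.~V]{HP93}, so they are lower elementary. Since $\TC$ is first-order logic with majority quantifiers and the bit predicate \cite{BIS90}, the first half of (a) follows. The second half holds because $\FCH$ is closed under composition and under sums of exponentially many terms.

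For (c), search below $m$ for the tableau of a halting computation and for its output. Correctness of a tableau is a bounded condition on its bits. For (b), the graph of $f$ is defined by a fixed number of counting quantifiers over strings of polynomial length, followed by a polynomial-time predicate \cite{Wag86,Tor91}. Replace that predicate by the existence of a tableau. All variables then range below an exponential bound, and the test $m\ge E(x)$ is lower elementary.
\end{proof}

\subsection{Main theorems}

\begin{theorem}[Unit time]\label{thm:unit}
With settling time $1$ and no safety bound:
\begin{enumerate}[(a)]
\item oscillator cascades compute exactly the lower elementary functions;
\item linear cascades compute exactly the elementary functions, and so do $\g$-cascades for each fixed $\g$ that is not neutral.
\end{enumerate}
\end{theorem}

\begin{theorem}[Exponential resources]\label{thm:exp}
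When the settling time and the safety bound are exponential bounds:
\begin{enumerate}[(a)]
\item degree-$k$ cascades compute exactly $\FCH$ if $k\le1$, and exactly $\FPS$ if $k\ge2$;
\item $\g$-cascades compute exactly $\FCH$ if $\g$ is solvable, and exactly $\FPS$ otherwise;
\item solvable cascades compute exactly $\FCH$, and arbitrary cascades compute exactly $\FPS$.
\end{enumerate}
If the safety bound is dropped, (b) remains true for neutral $\g$. For every other $\g$, the class becomes that of the elementary functions.
\end{theorem}

\begin{theorem}[Subrecursive time]\label{thm:sub}
Let $\mathcal C$ be $\mathcal E^n$ with $n\ge3$, or the class of primitive recursive functions. Then $f\in\mathcal C$ if and only if an oscillator cascade computes $f$ with a settling time in $\mathcal C$.
\end{theorem}

\myparagraph{Proof architecture}
Section~\ref{sec:round} builds rounding and bounded summation from sines and antiderivatives. Section~\ref{sec:real} turns these expressions into cascades. Section~\ref{sec:pspace} adds one function, produced by a non-solvable block, from which a $\PS$ predicate can be read. Sections~\ref{sec:tc} and~\ref{sec:nc} prove the upper bounds, and Section~\ref{sec:end} assembles the results.

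\section{Rounding and summation without contraction}\label{sec:round}

An oscillator cascade cannot erase an error made early in its run. We will arrange for errors to be integrable in time, and we will read only \emph{differences} of an integral at two late times. Early errors then cancel.

\subsection{Generated and accessible functions}

Let $\A=\bigcup_d\A_d$ be the smallest family of functions $\R^d\to\R$ that contains the coordinate projections and $\sin$, and is closed under rational linear combinations, products, composition, and the operation $\Phi\mapsto\int_0^u\Phi(s)\,ds$ on functions of \emph{one} variable. All members of $\A$ vanish at the origin, which will give us zero initial values. Note that $1-\cos\in\A_1$.

\begin{lemma}\label{lem:gen}
Let $\Phi\in\A_d$.
\begin{enumerate}[(a)]
\item $\Phi$ and its first partial derivatives are polynomially bounded.
\item Let $v_1,\dots,v_d$ be rational polynomials in the input and the coordinates of a cascade, all vanishing at $t=0$. By appending integrators and oscillators, one can make $\Phi(v_1(t),\dots,v_d(t))$ a coordinate.
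\end{enumerate}
\end{lemma}

\begin{proof}
Both parts are inductions on the construction of $\Phi$, and (a) is immediate. For (b), let $v$ be a polynomial as in the statement. By the chain rule, $v'$ is again a polynomial in the input and the coordinates. The integrator $y'=v'$ makes $v$ a coordinate, which handles projections, linear combinations and products. The pair $(s,c)=(\sin v,1-\cos v)$ solves the oscillator $s'=v'(1-c)$, $c'=v's$. If $\Phi(v)$ is a coordinate, the integrator $y'=\Phi(v)v'$ gives $\int_0^v\Phi$. For a composition, apply the induction hypothesis successively.
\end{proof}

\begin{definition}[Accessible function]
Let $D\subseteq\R^d$. A function $g:D\to\R$ is \emph{accessible} if there are a \emph{witness} $\Phi\in\A_{d+1}$ and a constant $C$ such that
\[
|\Phi(u,M)-g(u)|\le C/M\qquad\text{for all }u\in D\text{ and all real }M\ge2+\|u\|.
\]
\end{definition}

An accessible function is continuous on $D$ and polynomially bounded. Substituting $M^k$ for $M$ reduces the error to $CM^{-k}$. Restrictions of members of $\A$ are accessible.

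\begin{lemma}\label{lem:basic}
Accessible functions are closed under composition. The rational constants, the constant $\pi$, the function $1/w$ on $[\frac18,\infty)$, and the functions $\cos$ and $\ReLU$ on $\R$ are accessible.
\end{lemma}

\begin{proof}
Let $g$ be a tuple of accessible functions with values in the domain of an accessible $h$. Choose $j$ so that $2+\|g(u)\|\le M^j$ whenever $M\ge2+\|u\|$. On arguments of size $O(M^j)$, the witness $\Phi_h$ has Lipschitz constant $O(M^c)$ for some integer $c$. Hence $\Phi_h(\Phi_g(u,M^{c+1}),M^j)$ is a witness for $h\circ g$.

The real and imaginary parts of the Fresnel integral $S(u)=\int_0^ue^{is^2}ds$ belong to $\A_1$. Put $\kappa=\sqrt{\pi/8}$. Two integrations by parts give
\[
S(u)=\kappa(1+i)+\frac{e^{iu^2}}{2iu}+O(u^{-3})\qquad(u\ge\tfrac1{64}).
\]
So the function $r(u)=4|S(u)-S(u^3)|^2$, which lies in $\A_1$, satisfies $r(u)=u^{-2}+O(u^{-4})$ for $u\ge\frac14$. Therefore $M^2r(M)$ is a witness for the constant $1$, and $wM^2r(wM)$ is a witness for $1/w$ on $[\frac18,\infty)$. This also gives the rational constants and $\cos$.

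Next, $\operatorname{Re}S(M)$ is a witness for $\kappa$. So $\pi=8\kappa^2$ and $1/\kappa$ are accessible. Finally, $S$ is odd and bounded, so $|\operatorname{Re}S(u)-\kappa\operatorname{sgn}u|=O(1/|u|)$ for all $u\ne0$. Thus $w\operatorname{Re}S(Mw)$ is a witness for $\kappa|w|$ on $\R$, and $\ReLU(w)=(w+|w|)/2$.
\end{proof}

\begin{lemma}[Integrable errors]\label{lem:int}
Let $h$ be accessible on $D\subseteq\R$.
\begin{enumerate}[(a)]
\item For every $k\ge1$ there is $H\in\A_1$ such that $H(b)-H(a)=\int_a^bh+O(a^{-k})$ whenever $2\le a\le b$ and $[a,b]\subseteq D$.
\item If $D=\R$, then for every $\eps>0$ there is $\psi\in\A_1$ with $\int_\R(1+|s|)\,|\psi(s)-h(s)|\,ds\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ be a witness. For (a), take $H(u)=\int_0^u\Phi(s,s^{k+1})\,ds$. The integrand is within $Cs^{-k-1}$ of $h(s)$ for $s\in D$, $s\ge2$.

For (b), take $\psi(s)=\Phi(s,(Ks)^4)$ with $K$ a large integer. For $|s|\le2/K$, both $\psi$ and $h$ are bounded independently of $K$. For $|s|\ge2/K$, they differ by at most $C(Ks)^{-4}$. The integral is therefore $O(1/K)$.
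\end{proof}

\subsection{Uniform rounding}

Let $\Z_{1/4}=\{u:\dist(u,\Z)\le\frac14\}$, and define the accessible pulse train
\[
\beta(s)=\pi\ReLU(-\cos2\pi s).
\]
It vanishes on $\Z_{1/4}$ and has integral $1$ over each interval $[n+\frac14,n+\frac34]$. Hence
\begin{equation}\label{eq:count}
\int_a^b\beta=\round(b)-\round(a)\qquad(a,b\in\Z_{1/4}).
\end{equation}

The precision parameter will be supplied by time, which is real, whereas our constructions need it to be an integer. We pass from one to the other by averaging shifted roundings, a device also used in \cite{BGP17,BB24}.

\begin{lemma}[Blending]\label{lem:blend}
For every $\Phi\in\A_{d+1}$ there is $\Psi\in\A_{d+1}$ with the following property. For all $u\in\R^d$ and all real $M\ge2+\|u\|$, the value $\Psi(u,M)$ is within $O(1/M)$ of a convex combination of values $\Phi(u,n)$ at integers $n\ge M$.

In particular, to prove that a function is accessible, it suffices to obtain the defining inequality for integer values of $M$.
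\end{lemma}

\begin{proof}
For $0\le j\le7$, put $M_j=M+1+j/8$ and $w_j=\ReLU(\cos2\pi M_j-\frac34)$. Let $n_j\ge M$ be an integer nearest to $M_j$. Some $M_j$ is within $\frac1{16}$ of an integer, so $\sum_jw_j\ge\cos\frac\pi8-\frac34>\frac18$. The weights $\lambda_j=w_j/\sum_iw_i$ are therefore accessible functions of $M\ge2$. If $\lambda_j\ne0$, then $|M_j-n_j|<\frac18$, and \eqref{eq:count} gives
\[
\int_{M_j}^{2M_j}\beta=2n_j-n_j=n_j.
\]

Choose $c\ge1$ so that $\Phi$ and its first derivatives are $O(M^c)$ on arguments of size $O(M)$, and put $k=c+1$. Evaluating witnesses at $(M,M^k)$ gives functions $\widetilde\lambda_j,\widetilde M_j\in\A_1$ within $O(M^{-k})$ of $\lambda_j,M_j$. Take $H$ from Lemma~\ref{lem:int}(a) for $\beta$ and $k$, and set $\nu_j=H(2\widetilde M_j)-H(\widetilde M_j)$. Since $\beta$ is bounded,
\[
\nu_j=\int_{M_j}^{2M_j}\beta+O(M^{-k}).
\]
This holds first for large $M$, and then for all $M\ge2$ after enlarging the constant. So $\nu_j=O(M)$ always, and $\nu_j=n_j+O(M^{-k})$ when $\lambda_j\ne0$. The function $\Psi(u,M)=\sum_j\widetilde\lambda_j\Phi(u,\nu_j)$ is thus within $O(M^{c-k})$ of $\sum_j\lambda_j\Phi(u,n_j)$.
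\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
The function $\round$ is accessible on $\Z_{1/4}$. If $g$ is accessible on $\N^{d+1}$, where $d\ge0$, then $(x,v)\mapsto\beta(v)\,g(x,\lfloor v\rfloor)$ is accessible on $\N^d\times[0,\infty)$.
\end{lemma}

\begin{proof}
Take $H$ from Lemma~\ref{lem:int}(a) for $\beta$. For $u\in\Z_{1/4}$ and an integer $n\ge2+|u|$, equation~\eqref{eq:count} gives $H(2n+u)-H(2n)=\round(u)+O(1/n)$. Now apply Lemma~\ref{lem:blend}.

On the set where $v-\frac12\in\Z_{1/4}$, the function $g(x,\lfloor v\rfloor)=g(x,\round(v-\frac12))$ is accessible, with a witness $\Phi$ say. Outside this set, $\beta(v)=0$. In both cases $\Phi(x,v,M)=O(M^c)$ for some $c$. Hence $\Phi(x,v,M)\,\Phi_\beta(v,M^{c+1})$ is a witness on the whole domain.
\end{proof}

\subsection{Bounded summation}

A sum with parameters calls for an integral with parameters, and $\A$ has no such operation. Instead we place all the parameter values along a single axis.

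\begin{proposition}\label{prop:sum}
If $g$ is accessible on $\N^{d+1}$, then so is $(x,z)\mapsto\sum_{i<z}g(x,i)$. Consequently, every lower elementary function is accessible.
\end{proposition}

\begin{proof}
For an integer $n\ge2$, a tuple $x\in\{0,\dots,n\}^d$ and a real $v\in[0,n]$, put
\[
\sigma(n,x,v)=n+\sum_{i=1}^d\frac{x_i}{(8n)^i}+\frac v{(8n)^{d+1}}.
\]
Let $D$ be the set of these numbers. From $s\in D$ we recover $n=\round(s)$. Subtracting $n$, multiplying by $8n$ and rounding gives $x_1$. Continuing in this way gives $x_2,\dots,x_d$, and the last rescaled remainder is $v$. Each number that we round exceeds an integer by at most $n/(8n-1)<\frac14$. So $n$, $x$ and $v$ are well-defined accessible functions on $D$. By Lemma~\ref{lem:round}, so is
\[
h(s)=(8n)^{d+1}\beta(v)\,g(x,\lfloor v\rfloor).
\]

Take $H$ from Lemma~\ref{lem:int}(a) for $h$. For an integer $n\ge2+\|(x,z)\|$, the interval from $\sigma(n,x,0)$ to $\sigma(n,x,z)$ lies in $D$. Therefore
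\[
H(\sigma(n,x,z))-H(\sigma(n,x,0))
=\int_0^z\beta(v)\,g(x,\lfloor v\rfloor)\,dv+O(1/n)
=\sum_{i<z}g(x,i)+O(1/n).
\]
By Lemma~\ref{lem:basic}, the left side is an accessible function of $(x,z,n)$. If $\Phi$ is a witness for it, then $\Phi(x,z,n,n^2)$ is within $O(1/n)$ of the sum, and Lemma~\ref{lem:blend} applies. The last assertion follows because truncated subtraction is $\ReLU(a-b)$.
\end{proof}

\section{From bounded sums to cascades}\label{sec:real}

\begin{proposition}[Realization]\label{prop:real}
Let $g:\N^{d+1}\to\N$ be accessible, and suppose that $g(x,m)=f(x)$ for all $m\ge m_0(x)$. Then an oscillator cascade computes $f$ with settling time $C+\|x\|+m_0(x)$, for some constant $C$.
\end{proposition}

\begin{proof}
Let $\Phi$ be a witness for $g$, and apply Lemma~\ref{lem:blend} to $(x,n)\mapsto\Phi(x,n,n^2)$. We get $\Psi\in\A_{d+1}$ such that, for $t\ge2+\|x\|$, the value $\Psi(x,t)$ is within $O(1/t)$ of a convex combination of values $g(x,n)$ with $n\ge t$. If also $t\ge m_0(x)$, then $\Psi(x,t)=f(x)+O(1/t)$.

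The constant $1$ is accessible, so for each $k$ there is $\rho\in\A_1$ with $\rho(t)=1+O(t^{-k})$ for $t\ge2$. For large $k$, Lemma~\ref{lem:gen}(a) gives $\Psi(\rho(t)x,t)=\Psi(x,t)+O(1/t)$ when $t\ge2+\|x\|$. The time $t$ is produced by an integrator, and all the arguments $\rho(t)x_i$ and $t$ vanish at $t=0$. By Lemma~\ref{lem:gen}(b), $\Psi(\rho(t)x,t)$ is a coordinate of an oscillator cascade.
\end{proof}

\begin{remark}[Adding a generator]\label{rem:rel}
Suppose that $y(s)$ is a bounded solution, on all of $\R$, of
\[
y'=\sum_a\psi_a(s)V_a(y),\qquad y(0)=0,
\]
where $\psi_a\in\A_1$ and the $V_a$ are rational polynomial fields. Suppose also that this equation has the form of a scalar or linear block. Let $\gamma$ be a rational multiple of one coordinate of $y$, and add $\gamma$ to the generators of $\A$.

Lemma~\ref{lem:gen}(a) remains true. So does Lemma~\ref{lem:gen}(b), provided we may also append blocks $y'=v'\sum_a\psi_a(v)V_a(y)$. Such a block has the bounded solution $y(v(t))$. Everything after Lemma~\ref{lem:gen} used only that lemma and the closure properties of $\A$. Hence these results hold for the enlarged class of \emph{$\gamma$-accessible} functions, with the extra bounded blocks allowed in Proposition~\ref{prop:real}.
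\end{remark}

\begin{proposition}[Exponential clocks]\label{prop:clock}
If $\g$ is not neutral, every elementary function is computed by a $\g$-cascade with settling time $1$.
\end{proposition}

\begin{proof}
Let $f$ be elementary. By Lemma~\ref{lem:pad}(c) and Propositions~\ref{prop:sum} and~\ref{prop:real}, an oscillator cascade $Y'=F(x,Y)$ computes $f$ with an elementary settling time $\tau$.

Rational matrices are dense in $\g$. After rescaling, we thus find a rational $X\in\g$ with an eigenvalue of real part at least $1$. Let $e(v)$ be the sum of the squares of the entries of $\exp(vX)-I$. Then $e(0)=0$ and $e\ge0$. For $v\ge1$ we have $e(v)\ge(\exp v-1)^2\ge2^v$. If $v(0)=0$, the columns of $\exp(v(t)X)-I$ solve $\g$-blocks with zero initial value.

Put $v_0=(1+\sum_ix_i)t$ and $v_{j+1}=e(v_j)$. For some fixed $k$, we have $v_k(t)\ge\tau(x)$ for all $x$ and all $t\ge1$. Append the system $Z'=v_k'F(x,Z)$. Its blocks are integrators and oscillators, and its solution is $Y(v_k(t))$.
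\end{proof}

\section{From polynomial space to non-solvable cascades}\label{sec:pspace}

We adapt Barrington's commutator construction \cite{Bar89}. The group at hand may have no finite non-solvable subgroup, and a Riccati solution must avoid its poles. We deal with both difficulties by keeping the entire computation close to the identity.

\myparagraph{Words that evaluate a formula}
Let $\g$ be non-solvable. The last term of its derived series is nonzero, equals its own derived algebra, and has a rational basis $X_1,\dots,X_r$. Each $X_a$ is a rational combination of the brackets $[X_b,X_c]$. Dividing the basis by a common denominator makes these coefficients integers. Put $\X=\{\pm X_1,\dots,\pm X_r\}$. Padding with zero brackets, we fix a number $w$ and, for every $X\in\X$, an identity
\[
-X=\sum_{j=1}^w[P_j,Q_j],\qquad P_j,Q_j\in\X.
\]

Fix a positive integer $R$ and put $\delta=1/R$. A word $W=Z_1\cdots Z_k$ over $\X\cup\{0\}$ has the \emph{value} $\langle W\rangle=e^{\delta Z_1}\cdots e^{\delta Z_k}$. Its \emph{partial values} are the matrices $e^{\theta\delta Z_i}e^{\delta Z_{i+1}}\cdots e^{\delta Z_k}$ with $0\le\theta\le1$. The word $W^{-1}$ is obtained by reversing $W$ and negating its letters.

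Consider a complete binary tree of \textsc{nand} gates, and let $b_v\in\{0,1\}$ be the value of node $v$. For a leaf, let $W(v,X)$ be the single letter $b_vX$. For a node with children $v_1,v_2$, let
\begin{equation}\label{eq:word}
W(v,X)=X\,\Bigl(\prod_{j=1}^wW(v_1,P_j)\,W(v_2,Q_j)\,W(v_1,P_j)^{-1}\,W(v_2,Q_j)^{-1}\Bigr)^{R}.
\end{equation}
The length of this word depends only on the height $\Delta$ of $v$, and is at most $(5wR)^\Delta$.

\begin{lemma}\label{lem:word}
There is a constant $c\ge2$ such that, if $v$ has height $\Delta$ and $R\ge c^{\Delta+1}$, the word $W=W(v,X)$ satisfies
\[
\|\langle W\rangle-I-\delta b_vX\|\le c^{\Delta+1}\delta^2,
\]
and all partial values of $W^{-1}W$ are $I+O((\Delta+1)\delta)$.
\end{lemma}

\begin{proof}
Implied constants depend only on $\X$ and $w$. Taking $c$ large makes $\delta$ as small as we need. The first claim is clear at a leaf. Suppose that it holds for the children with error $K\delta^2$, where $K=c^\Delta$, so that $K\ge1$ and $K\delta\le1$.

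Write the values of $W(v_1,P_j)$ and $W(v_2,Q_j)$ as $I+P$ and $I+Q$, with $P,Q=O(\delta)$. Their group commutator is
\[
I+(PQ-QP)(I+P)^{-1}(I+Q)^{-1}=I+\delta^2b_{v_1}b_{v_2}[P_j,Q_j]+O(K\delta^3).
\]
There are $wR$ such factors in \eqref{eq:word}, each of the form $I+O(\delta^2)$. In their product, the terms involving two or more deviations from $I$ total $O(\delta^2)$. The product is therefore $I-\delta b_{v_1}b_{v_2}X+O(K\delta^2)$. Multiplying by $e^{\delta X}$ gives $I+\delta b_vX+O(K\delta^2)$. This closes the induction when $c$ is large.

Any product of consecutive complete subwords displayed in \eqref{eq:word} is $I+O(\delta)$. Also, a partial value of an inverse word $V^{-1}$ is a partial value of $V$ multiplied on the right by $\langle V\rangle^{-1}$. Descending the tree, we see that a partial value of $W$ is a product of at most $2\Delta+1$ matrices $I+O(\delta)$. Finally, $W^{-1}W$ has the same partial values as $W$.
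\end{proof}

\myparagraph{One signal for all instances}

\begin{proposition}\label{prop:pspace}
Let $f\in\FPS$ and let $\g$ be non-solvable. Then $f$ is computed with exponential settling time by a $\g$-cascade, and also by a degree-$2$ cascade. In both, the blocks other than integrators and oscillators stay bounded by a constant.
\end{proposition}

\begin{proof}
Let $J:\N^{d+1}\to\N$ be an iterated Cantor pairing. Define $\chi(J(x,z))$ to be $1$ if $z<f(x)$ and $0$ otherwise. The predicate $\chi$ is in $\PS$, which is alternating polynomial time \cite{CKS81}. So $\chi(n)$ is the value of a complete \textsc{nand} tree whose height $\Delta(n)$ is a polynomial in $\ell(n)$ and whose leaves are computable in polynomial time.

Fix a small $\eps>0$. In this proof, implied constants do not depend on $\eps$ or $n$. Let $R(n)=2^{c'(\Delta(n)+1)}$, and let $W_n$ be the word of the root for $X_1$ and $R=R(n)$. Denote its length by $\lambda(n)$. If the integer $c'$ is large, Lemma~\ref{lem:word} gives
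\begin{equation}\label{eq:read}
\|R(n)(\langle W_n\rangle-I)-\chi(n)X_1\|\le\eps,
\end{equation}
and all partial values of $W_n^{-1}W_n$ are within $\eps$ of $I$.

\emph{Step 1: the schedule.}
The numbers $R(n)$ and $\lambda(n)$ are computable in polynomial time. So is the letter of $W_n^{-1}W_n$ at a given position $i$, by descending through \eqref{eq:word}. Positions are counted from the right, starting at $0$, and the letter is taken to be $0$ for $i\ge2\lambda(n)$.

Choose an exponential bound $E_0\ge\max(R,2\lambda)$. By Lemma~\ref{lem:pad}(b), there is an exponential bound $E_1\ge E_0$ such that all these data are given by lower elementary functions of $(n,i,m)$ whenever $i<E_0(n)$ and $m\ge E_1(n)$. Put $s_n=(n+1)E_1(n)$. The intervals $[s_n,s_n+E_0(n))$ are disjoint. For an integer $s=s_n+i$ with $0\le i<E_0(n)$, let $Z(s)$ be the letter at position $i$ divided by $R(n)$. For all other $s\in\N$, let $Z(s)=0$.

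The pair $(n,i)$ is found from $s$ by a lower elementary bounded search, and $s$ itself can serve as $m$. Hence each coordinate of $Z(s)$ in the basis $(X_a)$ is a difference of two lower elementary functions divided by a positive one. It is therefore accessible. By Lemma~\ref{lem:round} and composition with $\ReLU$, the coordinates of
\[
A(s)=\beta(s)Z(\lfloor s\rfloor)\quad(s\ge0),\qquad A(s)=0\quad(s<0)
\]
are accessible on $\R$.

Let $G'=AG$ and $G(0)=I$. Each pulse of $\beta$ applies one letter. Thus $\|G-I\|\le\eps$ on $\R$, $G(s_n)=I$, and $G(s_n+\lambda(n))=\langle W_n\rangle$.

\emph{Step 2: a generated signal.}
Lemma~\ref{lem:int}(b) gives $\widetilde A=\sum_a\psi_aX_a$, with $\psi_a\in\A_1$, such that $\int_\R(1+|s|)\|\widetilde A-A\|\le\eps$. Let $\widetilde G'=\widetilde A\widetilde G$ and $\widetilde G(0)=I$, and write $\widetilde G=GH$. Then
\[
H'=G^{-1}(\widetilde A-A)\,G\,H,\qquad H(0)=I.
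\]
Gr\"onwall's inequality gives $H=I+O(\eps)$ on $\R$. Integrating once more gives $H(s')-H(s)=O(\eps/(1+s))$ for $s'\ge s\ge0$. Since $s_n\ge R(n)$, it follows from \eqref{eq:read} that
\begin{equation}\label{eq:diff}
\widetilde G=I+O(\eps)\text{ on }\R,\qquad
R(n)\bigl(\widetilde G(s_n+\lambda(n))-\widetilde G(s_n)\bigr)=\chi(n)X_1+O(\eps).
\end{equation}

\emph{Step 3: the new generator.}
Let $\xi=(X_1)_{ij}$ be a nonzero entry, and put $\gamma=(\widetilde G-I)_{ij}/\xi$. The $j$th column $y$ of $\widetilde G-I$ is a bounded solution of the $\g$-block $y'=\widetilde Ay+\widetilde Ae_j$, with $y(0)=0$.

For the degree-$2$ version, carry out the construction in $\mathfrak{sl}_2$, with a basis in which $X_1$ has a single nonzero entry $\xi$, at position $(1,2)$. Put $y=\widetilde G_{12}/\widetilde G_{22}$ and $\gamma=y/\xi$. By \eqref{eq:diff}, $y$ is defined and bounded on $\R$. It solves the Riccati equation
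\[
y'=\widetilde A_{12}+2\widetilde A_{11}y-\widetilde A_{21}y^2,\qquad y(0)=0.
\]

In both versions $\gamma=\Lambda(\widetilde G)$, where $\Lambda$ is smooth near $I$ and $d\Lambda_I(X_1)=1$. By \eqref{eq:diff} and the mean value theorem, for small $\eps$,
\begin{equation}\label{eq:gamma}
\bigl|R(n)\bigl(\gamma(s_n+\lambda(n))-\gamma(s_n)\bigr)-\chi(n)\bigr|\le\tfrac14\qquad\text{for all }n.
\end{equation}
In both versions Remark~\ref{rem:rel} applies to $\gamma$.

\emph{Step 4: the output.}
Apply Lemma~\ref{lem:pad}(b) to the polynomial-time functions $R(n)$, $\lambda(n)$ and $s_n$, with a common bound $E$. Substitute their padded versions into $R(n)(\gamma(s_n+\lambda(n))-\gamma(s_n))$ and round. By \eqref{eq:gamma}, we obtain a $\gamma$-accessible function $\chi^*(n,m)$ that equals $\chi(n)$ for $m\ge E(n)$ and $0$ otherwise. By Proposition~\ref{prop:sum},
\[
g(x,m)=\sum_{z<m}\chi^*(J(x,z),m)
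\]
is $\gamma$-accessible. The terms with $z\ge f(x)$ always vanish. Once $m$ exceeds a suitable exponential bound, all the terms with $z<f(x)$ are present and equal $1$. Proposition~\ref{prop:real} and Remark~\ref{rem:rel} finish the proof.
\end{proof}

\section{From solvable cascades back to bounded sums}\label{sec:tc}

For a given cascade, call a triple of integers $(x,T,N)$ \emph{valid} if $N\ge\max(2,\|x\|,T)$ and the solution exists on $[0,T]$ with $\|Y\|\le N$. In this section and the next, these integers and the precision $p$ are given in \emph{unary}. We multiply the field by $T$, so that the time interval becomes $[0,1]$.

We use two published results. Integer division and iterated addition and multiplication are in $\TC$ \cite{HAB02}. A fixed complex algebraic number can be approximated within $2^{-p}$ in $\TC$ \cite[Theorem~4.5]{Jer12}. The first result also puts iterated sums, powers with unary exponents, and antiderivatives of polynomials in $\Q(i)[t]$ in $\TC$. For powers, separate real and imaginary parts by the binomial theorem, clear denominators, and evaluate at a large power of two.

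\begin{proposition}\label{prop:tc}
If a solvable cascade computes $f$ with settling time $\tau$, there is a lower elementary $g$ such that $f(x)=g(x,T,N)$ for every valid triple with $T\ge\tau(x)$.
\end{proposition}

\begin{proof}
By Lie's theorem, a fixed change of basis with complex algebraic entries makes each block triangular. The system becomes a sequence of complex scalar equations $y'=ay+b$, $y(0)=0$. Here $a$ and $b$ are fixed polynomials, with algebraic coefficients, in $x$, $T$ and the earlier coordinates. On $[0,1]$ we have $|a|,|b|\le L$, where $L=N^{O(1)}$.

We show, one coordinate at a time, that a polynomial in $\Q(i)[t]$ within $2^{-p}$ of $y$ on $[0,1]$ can be computed in $\TC$. By induction, we can compute polynomials within $2^{-K}$ of $a$ and $b$, for any unary $K$. Substitute them in
\[
y(t)=e^{\alpha(t)}\int_0^te^{-\alpha(s)}b(s)\,ds,\qquad\alpha(t)=\int_0^ta(s)\,ds,
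\]
and replace the exponential by its Taylor polynomial of degree $K$. Its arguments have modulus at most $L+1$. So for $K\ge6(L+1)$ the Taylor remainder is at most $2^{-K}$. The total error is at most $e^{O(L)}2^{-K}$, and $K=p+O(L)$ suffices.

This takes a fixed number of the $\TC$ operations listed above, and there is a fixed number of coordinates. Now evaluate the output at the final time within $\frac18$, round it, and truncate it to $[0,N]$. The result is lower elementary by Lemma~\ref{lem:pad}(a).
\end{proof}

\section{From arbitrary cascades back to polynomial space}\label{sec:nc}

A valid trajectory can amplify errors by $\exp(N^{O(1)})$, so a step-by-step solver must store $N^{O(1)}$ bits. We need space polylogarithmic in $N$, and we obtain it from a parallel algorithm. We use freely that rational arithmetic, sorting, polynomial interpolation and iterated matrix products are in $\NC$ \cite{Coo85}.

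\begin{lemma}[Short steps]\label{lem:short}
Fix the number of variables. Suppose we are given a rational polynomial field $F$ by its full list of coefficients, a rational point $z$, and unary integers $L,p$, such that $\|F\|\le L$ on the complex polydisc of radius $1/L$ about $z$. For rational $|h|\le1/(2L^2)$, the time-$h$ flow of $F$ at $z$ can be computed within $2^{-p}$ in $\NC$.
\end{lemma}

\begin{proof}
For complex $|t|<L^{-2}$, the solution is holomorphic and stays in the polydisc. By Cauchy's estimates, its Taylor polynomial of degree $p$ has the required accuracy. The Taylor coefficients are $(\mathcal D^k\mathrm{id})(z)/k!$, where $\mathcal D$ is the derivative along $F$. The polynomials involved have polynomial degree in a fixed number of variables. So they are obtained from powers of a matrix of polynomial size.
\end{proof}

The composition of many nonlinear steps has too large a degree to be written down. In dimension one, however, each point has a single preimage under the flow. This lets us describe the composition by polynomially many pieces of low degree.

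\begin{lemma}[Scalar flows in parallel]\label{lem:scalar}
Let $L\ge1$ be a unary integer, let $t_*\in(0,1]$ be rational, and put $\Omega=\{z\in\C:\dist(z,[-1,1])<1/L\}$. Let $P(t,z)$ be continuous on $[0,t_*]\times\Omega$, holomorphic in $z$, and real for real $z$. Assume
\[
P(t,\pm1)=0,\qquad|\partial_zP|\le L,\qquad|\partial_z^2P|\le L.
\]
Suppose that the flow of $z'=P(t,z)$ on $[-1,1]$ can be evaluated in $\NC$, to any unary precision, between any two rational times at distance at most $1/L$, in either direction. Then so can the flow from $0$ to $t_*$.
\end{lemma}

\begin{proof}
Let $n$ be the least power of two with $n\ge2L$. For $0\le i,j\le n$, let $\varphi_{ij}$ be the flow from time $it_*/n$ to time $jt_*/n$. It is an increasing bijection of $[-1,1]$, with inverse $\varphi_{ji}$ and Lipschitz constant at most $e^L$. Put $\eta=1/(64L)$. Call an interval $I=[y_0,y_1]\subseteq[-1,1]$, with $y_0<y_1$, \emph{thin} for $(i,j)$ if $\varphi_{ik}(I)$ has length at most $2\eta$ for every $k$ between $i$ and $j$ inclusive.

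\emph{Step 1: distortion on a thin interval.}
We claim that $\zeta\mapsto\varphi_{ij}(y_0+\zeta(y_1-y_0))$ extends holomorphically to $|\zeta|\le4$, with modulus at most $2$. The argument is a complex form of the usual distortion estimate of one-dimensional dynamics.

Let $y_0(t)$ and $y_1(t)$ be the trajectories of the endpoints. Within one grid step, distances grow by at most $e^{1/2}<2$. So $0<y_1(t)-y_0(t)\le4\eta$ throughout. Let $z(t)$ be the complex trajectory starting at $y_0+\zeta(y_1-y_0)$, and put $r=(z-y_0)/(y_1-y_0)$ along these trajectories. As long as $|r|\le8$, we have $|z-y_0|\le32\eta=1/(2L)$, so $z$ stays in the convex set $\Omega$. In terms of divided differences of $P(t,\cdot)$,
\[
r'=r\,\bigl(P[z,y_0]-P[y_1,y_0]\bigr)=r\,(z-y_1)\,P[z,y_0,y_1].
\]
Since $|z-y_1|\le36\eta$ and $|P[z,y_0,y_1]|\le L/2$, this gives $|r'|\le\frac9{32}|r|$. Starting from $|r|\le4$, we get $|r|\le4e^{9/32}<8$ over the whole time interval. The claim follows from holomorphic dependence on the initial value.

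Interpolate this function at $q+1$ equally spaced points of $[0,1]$. Hermite's contour formula on $|\zeta|=4$ bounds the error on $[0,1]$ by $3^{-q}$. The $k$th Lagrange basis polynomial is bounded there by $\binom qk$. So if the data have error at most $\eps'$, the interpolant approximates $\varphi_{ij}$ on $I$ within
\begin{equation}\label{eq:interp}
3^{-q}+2^q\eps'.
\end{equation}

\emph{Step 2: doubling the time span.}
A \emph{table} for $(i,j)$ is a partition of $[-1,1]$ with rational breakpoints, together with a rational polynomial on each piece. At stage $m=1,\dots,\log_2n$, we construct tables approximating $\varphi_{ij}$ within $2^{-p_m}$ for all pairs with $|i-j|\le2^m$. At stage $0$, the assumed algorithm takes the place of the tables.

Any pair with $|i-j|\le2^m$ can be evaluated by two look-ups from stage $m-1$. We clip values to $[-1,1]$ and round the result to $p_{m-1}$ bits. The error is at most $\eps'=(2+e^L)2^{-p_{m-1}}$.

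As breakpoints for $(i,j)$, take $\pm1$ and the values computed in this way for
\[
\varphi_{ki}(u),\qquad u\in\eta\Z\cap[-1,1],\quad k\text{ between }i\text{ and }j.
\]
There are $O(nL)$ of them. Sort them and remove repetitions. If $e^L\eps'\le\eta/2$, then for each $k$, every grid point $u$ is within $\eta/2$ of the image under $\varphi_{ik}$ of a breakpoint. An interval longer than $2\eta$ thus contains such an image in its interior. Since $\varphi_{ik}$ is increasing, every piece of the partition is thin.

On each piece, interpolate with $q=p_m+1$, again using two look-ups for each node. The choice
\[
p_{m-1}=2p_m+20L
\]
ensures that $e^L\eps'\le\eta/2$ and that \eqref{eq:interp} is at most $2^{-p_m}$.

\emph{Step 3: cost.}
For a final precision $p$, this recurrence gives $p_0\le n(p+20L)$. Breakpoints and interpolation data are rounded at every stage, so the sizes of all tables are bounded by one polynomial. Each stage treats its pairs and pieces in parallel, in $\NC$, and there are $\log_2n$ stages.
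\end{proof}

\begin{proposition}\label{prop:nc}
Fix a cascade. From a valid triple $(x,T,N)$ and a precision $p$, all in unary, and a rational $t\in[0,T]$, one can compute $Y(t)$ within $2^{-p}$ in $\NC$.
\end{proposition}

\begin{proof}
Rescale time to $[0,1]$ and argue by induction on the blocks. Assume that the earlier variables $U(t)$ can be evaluated in $\NC$. Their approximations serve as initial points in Lemma~\ref{lem:short}. By Gr\"onwall's inequality, polynomially many extra bits compensate for the resulting errors.

Make a linear block homogeneous by adding a constant coordinate, and divide the time interval into $N^{O(1)}$ short steps. Lemma~\ref{lem:short}, applied to the joint system for $U$ and the transition matrix, gives the transition matrices of all the steps in parallel. Their partial products have norm at most $\exp(N^{O(1)})$. So it suffices to compute them with $p+N^{O(1)}$ bits and multiply them.

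For a scalar block, put $y=2Nz$. The equation becomes $z'=P_0(U(t),z)$, and its solution stays in $[-\frac12,\frac12]$. Let $L_0=N^{O(1)}$ be at least $N$ and bound $P_0$ and $\partial_zP_0$ for $|z|\le1$. Define
\[
P(t,z)=(1-z^{2q})\,P_0(U(t),z),
\]
and let $\widetilde z$ solve $\widetilde z'=P(t,\widetilde z)$, $\widetilde z(0)=0$. As long as $|\widetilde z|\le\frac34$, Gr\"onwall's inequality gives $|\widetilde z-z|\le e^{L_0}(3/4)^{2q}$. For a suitable $q=O(p+L_0)$, this is less than $2^{-p}/(4N)$. The estimate then holds on all of $[0,1]$.

Within distance $1/(2q)$ of $[-1,1]$ we have $|z|^{2q}\le e$. So $P$ satisfies the bounds of Lemma~\ref{lem:scalar} for some $L$ polynomial in $N$ and $p$. After a further polynomial increase of $L$, Lemma~\ref{lem:short}, applied to the joint system for $(U,z)$, supplies the short steps. Lemma~\ref{lem:scalar} now evaluates $\widetilde z(t)$ within $2^{-p}/(4N)$, and hence $y(t)$ within $2^{-p}$.
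\end{proof}

\section{Growth bounds and completion of the proofs}\label{sec:end}

It remains to see when the safety bound follows from the form of the equation.

\begin{lemma}[Automatic bounds]\label{lem:growth}
Let $y'=A(t)y+b(t)$ and $y(0)=0$, with $A(t)\in\g$ and $\|A\|,\|b\|\le K$ on $[0,T]$. Then $\|y\|\le TKe^{TK}$ on $[0,T]$. If $\g$ is neutral, then $\|y\|$ is bounded by a polynomial in $T$ and $K$ that depends only on $\g$.
\end{lemma}

\begin{proof}
The first bound is Gr\"onwall's. For the second, we show that in a suitable real basis, $\g$ is block triangular with skew-symmetric diagonal blocks. The Euclidean norm of each diagonal part of $y$ then grows no faster than the norm of its forcing term, and the bound follows by induction over these parts.

By passing to the quotients of a composition series, we may assume that $\g$ acts irreducibly. We must find an invariant inner product. We use standard Lie theory \cite{Kna02}. Neutrality gives $\tr X^2\le0$ on $\g$, with equality only for nilpotent $X$. So the radical of the invariant form $\tr(XX')$ is an ideal of nilpotent matrices. By Engel's theorem, its common kernel is nonzero. That kernel is invariant under $\g$, so it is the whole space, and the radical is zero.

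The trace form is thus negative definite. Hence $\g$ is the sum of its centre and a compact semisimple algebra. The latter generates a compact group, by Weyl's theorem. By Schur's lemma, central elements lie in a division algebra, so they are diagonalizable over $\C$. They commute and have imaginary spectrum, so they generate a bounded group. The group generated by $\g$ therefore has compact closure and preserves an inner product.
\end{proof}

In particular, linear cascades have global solutions, bounded by a fixed tower of exponentials in $\|x\|+t$. For oscillator cascades, and for $\g$-cascades with $\g$ neutral, the bound is polynomial. It is also polynomial for the cascades of Proposition~\ref{prop:pspace}, whose remaining blocks are bounded.

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
(a) Let $f$ be lower elementary. Propositions~\ref{prop:sum} and~\ref{prop:real}, with $g(x,m)=f(x)$, give an oscillator cascade with settling time $C+\|x\|$. Multiplying its field by $C+\sum_ix_i$ preserves the types of the blocks and gives settling time $1$. Conversely, apply Proposition~\ref{prop:tc} with $T=1$ and $N$ a polynomial in $x$.

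(b) One inclusion is Proposition~\ref{prop:clock}. It covers linear cascades because $\mathfrak{gl}_1$ is not neutral. For the other, apply Proposition~\ref{prop:nc} with $T=1$ and $N$ a tower of fixed height.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
By Lemma~\ref{lem:pad}(b) and Propositions~\ref{prop:sum} and~\ref{prop:real}, oscillator cascades compute every function in $\FCH$ with exponential settling time. Proposition~\ref{prop:pspace} gives the corresponding inclusions for $\FPS$. All these cascades grow polynomially in $\|x\|+t$, so they have exponential safety bounds.

Conversely, let a cascade compute $f$ with exponential resources. Then $(x,\tau(x),N(x))$ is valid for an exponential bound $N$. If the cascade is solvable, Proposition~\ref{prop:tc} and Lemma~\ref{lem:pad}(a) give $f\in\FCH$. This includes the cascades of degree at most $1$. In general, the algorithm of Proposition~\ref{prop:nc} runs in space polylogarithmic in the length of its unary input \cite{Bor77}. The symbols of that input can be recomputed from $x$ when needed, so $f\in\FPS$.

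Now drop the safety bound. If $\g$ is neutral, Lemma~\ref{lem:growth} restores it. Otherwise Proposition~\ref{prop:clock} gives all elementary functions. No other function arises, by Proposition~\ref{prop:nc} with a tower bound for $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
A function in $\mathcal C$ is computed by a Turing machine within a time bound in $\mathcal C$. Moreover, $\mathcal C$ contains the elementary functions and is closed under composition. Lemma~\ref{lem:pad}(c) and Propositions~\ref{prop:sum} and~\ref{prop:real} therefore give the required cascade. Conversely, apply Proposition~\ref{prop:tc} with $T=\tau(x)$ and $N$ a polynomial in $x$ and $\tau(x)$.
\end{proof}

\begin{corollary}\label{cor:collapse}
Consider subsets of $\N$ decided with exponential settling time and safety bound.
\begin{enumerate}[(a)]
\item $\CH=\PS$ if and only if every set decided by a degree-$2$ cascade is decided by an oscillator cascade. The same holds with $\mathfrak{so}(3)$-cascades in place of degree-$2$ cascades.
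\item The counting hierarchy collapses to a finite level if and only if there is a $K$ such that every set decided by an oscillator cascade is decided by one of dimension at most $K$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:exp}.

For (b), suppose that $\CH=\mathsf C_k\mathsf P$. This class has a complete set $S$ under polynomial-time many-one reductions \cite{Wag86}. Enumerate the clocked polynomial-time transducers $M_e$. Let $u(e,x,z)$ be $1$ if $M_e$ halts on $x$ within $\ell(z)$ steps with an output in $S$, and $0$ otherwise. Then $u\in\FCH$, so $g(e,x,m)=\min(1,\sum_{z<m}u^*(e,x,z,m))$ is lower elementary. For fixed $e$, it equals the truth value of $M_e(x)\in S$ once $m$ exceeds an exponential bound in $x$. Proposition~\ref{prop:real} gives one oscillator cascade with inputs $(e,x)$. Fixing $e$ yields every set in $\CH$, with no change of dimension.

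Conversely, suppose that dimension $K$ suffices. There are finitely many sequences of integrators and oscillators of that dimension. For each, the change of basis in Proposition~\ref{prop:tc} is $y_1\pm iy_2$ in every oscillator, whatever the coefficients. The $\TC$ algorithm there can thus take the full coefficient list of the field as a further input, if we require $N$ to bound the values of $a$ and $b$ too. Indeed, evaluating the listed polynomials needs only powers, products of a bounded number of factors, and iterated sums. Encode the list as the binary expansion of an integer $e$, given in unary. One lower elementary function $g(e,x,T,N)$ then serves all these cascades. Its bit graph lies in some $\mathsf C_k\mathsf P$, so $\CH\subseteq\mathsf P^{\mathsf C_k\mathsf P}\subseteq\mathsf C_{k+1}\mathsf P$.
\end{proof}

\section{Conclusion}

For cascades with oscillators and raw inputs, two algebraic properties of the linear blocks determine what is computed in exponential time. An eigenvalue off the imaginary axis gives all elementary functions, unless the amplitude is restricted. Under an exponential amplitude bound, which is automatic for neutral algebras, solvability decides between the counting hierarchy and polynomial space. For scalar blocks the same transition occurs between degrees one and two, and higher degrees add nothing.

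Several questions remain. We have not identified the unit-time class of $\mathfrak{so}(3)$-cascades, or the power of cascades with no oscillator. Lemma~\ref{lem:scalar} depends on the order of the real line, so it says nothing about nonlinear blocks of dimension two. Finally, Theorem~\ref{thm:unit} removes all growth conditions for the lower elementary and elementary functions, but Theorem~\ref{thm:sub} still takes its time bound from the class it describes. It would be interesting to find a natural form of polynomial ODE that yields exactly the primitive recursive functions in unit time.

\end{document}
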